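\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Tree-Sketched Adaptive Variance Reduction\\ for Heterogeneous Distributed Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many numbers $M$ heterogeneous workers must send in order to minimize the $\lambda$-strongly convex average of their losses on $\mathbb{R}^d$. Adaptive sampling of workers is known to replace the largest local Lipschitz constant by the average one. However, each sampled worker uploads a whole gradient, so the dimension multiplies a power of the condition number $\kappa$. We combine adaptive sampling with a binary tree of random sketches, in which short and frequent messages are later replaced by longer and rarer ones. The method halves the expected error in $O(\sqrt\kappa)$ rounds, during which worker $m$ sends
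\[
O\Big(\min\Big\{d\sqrt{1+L_m/(M\lambda)},\ \ \log^2(2\kappa)\sum_{i=1}^d\sqrt{\sigma_i/\lambda}\Big\}\Big)
\]
numbers in expectation. Here $L_m$ is the worker's Lipschitz constant and the $\sigma_i$ are the eigenvalues of the average smoothness matrix. Neither the $L_m$ nor any eigenvector has to be known. To our knowledge, a bound of the second type without such knowledge was available only for quadratics. If the eigenvalues decay like $i^{-p}$ with $p>2$, the cost is $O(d+\sqrt\kappa)$, so dimension and conditioning add instead of multiplying.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^d}F(x):=\frac1M\sum_{m=1}^MF_m(x),\qquad F_m(x)=\frac1n\sum_{i\in S_m}f_i(x),
\end{equation}
where the dataset $S_m$ is held by worker $m$ and $F$ is $\lambda$-strongly convex. A server can broadcast cheaply, while messages sent by workers are costly. The datasets may be unrelated, so the Lipschitz constants $L_m$ of the local gradients can differ by orders of magnitude.

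Ramazanli, Nguyen, Pham, Reddi and P\'oczos \cite{asd} proposed ASD-SVRG for this setting. It samples a worker in proportion to an estimate of how far its gradient has moved. Their main theorem gives linear convergence at a rate governed by the average $\bar L$ of the $L_m$, with no knowledge of the individual constants. Halving the error takes $O(\bar L/\lambda)$ rounds and $O(M+\bar L/\lambda)$ uploaded gradients. When the $L_m$ are known, acceleration lowers the number of gradients to $O(M+\sum_m\sqrt{L_m/(M\lambda)})$, which is essentially optimal as a count of gradient evaluations \cite{wz}.

Both results treat a worker as equally stiff in all $d$ directions, and both pay $d$ numbers every time it is sampled. Yet the curvature of a regression loss is inherited from a data covariance matrix, and most eigenvalues of such a matrix are often small. If the server knew the eigenvectors of the average smoothness matrix, it could run accelerated coordinate descent in that basis \cite{acd}. Each worker would then send
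\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{i=1}^d\sqrt{\sigma_i/\lambda}
\end{equation}
numbers per halving, up to a constant, where the $\sigma_i$ are the eigenvalues. But describing that basis takes about $d^2$ numbers. We show that the cost $\Gamma$ can be reached, up to logarithms, without ever finding the basis.

\medskip\noindent\textbf{Contributions.} Our algorithm, TS-SVRG, improves the main theorem of \cite{asd} as follows.
\begin{itemize}
\item First, and mainly, every worker sends $O(\Gamma\log^2(2\kappa))$ numbers per halving of the error, where $\kappa=\sigma_1/\lambda$. The losses need not be quadratic, and no second derivative is assumed. Under polynomial eigenvalue decay with exponent above two, the bound is $O(d+\sqrt\kappa)$. Section~\ref{sec:example} gives a family on which it is $O(d)$, while the earlier guarantees listed there are $d^{3/2}$ or larger.
\item Second, the benefit of adaptive sampling is kept in full. In the same run, worker $m$ sends $O(d\sqrt{1+L_m/(M\lambda)})$ numbers, and the number of rounds is $O(\sqrt\kappa)$. Hence the total uplink bound is never worse than those of \cite{asd,wz} by more than a constant factor.
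\item Third, for convex $f_i$ the subsample that a worker examines in each round can be much smaller. In \cite{asd} its size is quadratic in a local condition number. Ours is at most linear in that number, up to a logarithm, and the local losses need not be strongly convex.
\end{itemize}

\section{Related Work}

\paragraph{Single-machine Setting:}
SVRG \cite{svrg} with fixed importance sampling depends on $\bar L$ \cite{xz}. It is accelerated by pulling the query point toward a past anchor \cite{katyusha}. Separate anchors for the components appear in \cite{ssnm}. Wang and Zhang \cite{wz} tune them to known constants $L_m$ and obtain the bound quoted above, with $\lambda$ the average of the local moduli. We use this anchor idea at every dyadic time scale; reference points on several scales also occur in \cite{snvrg}. Our query points extend the anytime online-to-batch conversion with an optimistic step \cite{cutkosky,joulani}. For quadratics, Liu et al.\ \cite{liu} need $\widetilde O(\min_k\{k+\sqrt{\sigma_k/\lambda}\})$ full gradients, and they extend their method under a Lipschitz Hessian.

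\paragraph{Distributed Learning:}
LAG \cite{lag} lets a worker stay silent while its gradient changes little, and ASD-SVRG \cite{asd} is a randomized counterpart. Zhao et al.\ \cite{zhao} learn the sampling distribution online. Our workers combine a test in the style of LAG with random sampling.

\paragraph{Communication Efficiency:}
The closest work is CORE \cite{core}, in which workers project their gradients on shared Gaussian vectors. It sends $\widetilde O(\sum_i\sigma_i/\lambda)$ numbers per worker for general strongly convex objectives. An accelerated bound $\widetilde O(\Gamma)$ is stated there for quadratics. We use the same projection, and our contribution is a way of scheduling it that gives $\Gamma$ for general convex losses. Accelerated coordinate descent \cite{acd} costs $O(\sum_i\sqrt{\bL_{ii}/\lambda})$ per halving for a smoothness matrix $\bL$. This sum equals $\sqrt{d\tr\bL/\lambda}$ when the diagonal is constant. Accelerated shared-sketch methods under matrix smoothness are studied in \cite{omiya}. The compressors of \cite{safaryan} also exploit smoothness matrices, but the server must hold those matrices.

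The dyadic representation of running sums is borrowed from private counting \cite{dwork,chan}. Correcting compression errors at a later time is the idea behind error feedback \cite{seide}. Random projections whose size reflects the rank of the data appear in dual random projection \cite{drp}, and chains of sketches of different sizes appear in linear system solvers \cite{ds}.

\section{Preliminaries}

\paragraph{Notations:}
We write $[M]=\{1,\dots,M\}$, $\|u\|_{\bA}^2=u^\top\bA u$, and
$D_\phi(w,y)=\phi(w)-\phi(y)-\ip{\nabla\phi(y)}{w-y}$.
The minimizer of $F$ is $x^*$, and $F^*=F(x^*)$. We abbreviate $\mu=M\lambda$.

\paragraph{Problem Setup:}
Each $F_m$ is convex with an $L_m$-Lipschitz gradient, and $F$ is $\lambda$-strongly convex. A \emph{smoothness matrix} of $\phi$ is a matrix $\bA\succeq0$ with $D_\phi(w,y)\le\frac12\|w-y\|_{\bA}^2$ for all $w,y$. Fix any smoothness matrices $\bL_m$ of the $F_m$. This is no extra assumption, since $\bL_m=L_m\bI$ is allowed. For logistic regression with features $a_i$ and regularizer $\frac\lambda2\|x\|^2$, one can take $\bL_m=\lambda\bI+\frac1{4n}\sum_{i\in S_m}a_ia_i^\top$.

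Let $\bL=\frac1M\sum_m\bL_m$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_d$. Strong convexity gives $\sigma_d\ge\lambda$. Put
\[
\kappa=\frac{\sigma_1}{\lambda},\qquad \deff(\beta)=\sum_{i=1}^d\frac{\sigma_i}{\sigma_i+\beta}.
\]
If $\|\bL_m\|\le L_m$ for all $m$, then $\kappa\le\bar L/\lambda$.

As in \cite{asd}, the server broadcasts one vector in each round. We count all real numbers sent by the workers. Apart from binary flags, each of them will be a coordinate or a Gaussian projection of a sum of gradient estimates. The machines share a source of randomness.

We record a standard inequality. If $\phi$ is convex with smoothness matrix $\bA$, then for all $u,w,y$,
\begin{equation}\label{eq:three}
\ip{\nabla\phi(y)-\nabla\phi(w)}{u}=D_\phi(w,y)+D_\phi(w+u,w)-D_\phi(w+u,y)\le D_\phi(w,y)+\tfrac12\|u\|_{\bA}^2 .
\end{equation}
For $\bA=l\,\bI$, optimizing over $u$ gives $\|\nabla\phi(y)-\nabla\phi(w)\|^2\le2lD_\phi(w,y)$. If we first average \eqref{eq:three} over the workers and then optimize, we obtain, for arbitrary points $w_m,y_m$,
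\begin{equation}\label{eq:coco}
\frac12\Big\|\frac1M\sum_m\big(\nabla F_m(y_m)-\nabla F_m(w_m)\big)\Big\|_{\bL^{-1}}^2\le\frac1M\sum_mD_{F_m}(w_m,y_m).
\end{equation}

\paragraph{Motivation:}
An epoch of ASD-SVRG has $T$ rounds with step size $\eta$ and $R$ sampled workers per round. Theorem 1 of \cite{asd} gives the contraction factor
\[
\rho=\frac{1}{\lambda T\eta\,(1-\eta(1+c/R)\bar L)}+\frac{\eta c\bar L/R}{1-\eta(1+c/R)\bar L},
\]
where the constant $c$ depends on the accuracy of the estimated weights. To have $\rho\le1/2$ one needs $T=\Omega(\bar L/\lambda)$, and every round contains an upload of $d$ numbers.

Replacing each upload by a short random sketch adds noise in all $d$ directions. In flat directions the objective removes that noise slowly, so it accumulates. We therefore make the noise temporary. A sketch of the gradients from $2^j$ rounds is used only for the next $2^j$ rounds, and is then replaced by a sketch that covers a longer period. In an accelerated epoch of length $T$, an error with that lifetime matters mainly in directions of curvature above $\lambda(T/2^j)^2$. This suggests that the sketch needs about as many rows as there are such directions. Direction $i$ is then paid for about $\sqrt{\sigma_i/\lambda}$ times, which leads to \eqref{eq:Gamma}. The next section makes this precise.

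\section{Theoretical Results}

We describe in turn the local sampling rule, the communication scheme and the main algorithm. Complete proofs are in the appendix.

An epoch starts at a point $x_0$ and has $T=2^J\ge16$ rounds. Fix positive weights $\theta_0,\dots,\theta_{J-1}$ with sum one, and put
\begin{equation}\label{eq:params}
B=\frac T8,\qquad \eta=\frac4{\lambda T},\qquad \eta_j=\eta\Big(1+\sum_{i>j}\theta_i\Big),\qquad \beta_j=\frac{\lambda T^2}{8\cdot4^j}\qquad(0\le j<J).
\end{equation}

To judge its own importance, a worker compares its query point $y$ with an anchor $w$. It may compute exactly
\[
\hat\delta=\nabla F_m(y)-\nabla F_m(w),\qquad \hat D=D_{F_m}(w,y).
\]
If the $f_i$, $i\in S_m$, are convex with $l_m$-Lipschitz gradients, where $l_m>0$, it may subsample instead. It then draws
\begin{equation}\label{eq:batch}
b_m\ge64\,(l_m/\mu)\ln(2T)
\end{equation}
indices uniformly with replacement. It takes $\hat\delta$ and $\hat D$ to be the sample means of $\nabla f_i(y)-\nabla f_i(w)$ and $D_{f_i}(w,y)$. These means need not be accurate. We only need them to respect the Lipschitz constant of the whole local loss.

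\begin{lemma}\label{lem:sub}
For fixed $w$ and $y$, with probability at least $1-T^{-2}$ we have $\|\hat\delta\|^2\le8(L_m+\mu)\hat D$.
\end{lemma}

For comparison, \cite{asd} assumes that $F_m$ is $\lambda_m$-strongly convex and uses order $(l_m/\lambda_m)^2\log(dM/\delta)$ samples for failure probability $\delta$. Under that assumption we can take $\mu\ge\sum_{m'}\lambda_{m'}\ge\lambda_m$.

Each worker keeps anchors $w_j$ with masses $c_j$, indexed by $j\in\mathcal J=\{0,\dots,J-1,*\}$. The numbered anchors control the change of the gradients on each time scale. The anchor $w_*$ is the reference point for variance reduction, and it moves at a rate $s$ that the worker learns. At the start of an epoch,
\begin{equation}\label{eq:init}
y=x_0,\quad w_j=x_0\ \ (j\in\mathcal J),\quad c_j=\theta_jB\ \ (j\ne*),\quad c_*=B,\quad s=1,\quad h=\nabla F_m(x_0).
\end{equation}
Subsamples and coin flips are independent across workers and rounds.

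\begin{algorithm}[ht]
\caption{\textbf{LS:} Local Sampling at worker $m$ in round $t$}
\textbf{Input:} the broadcast point $z_t$
\begin{algorithmic}[1]
\STATE $\alpha_j=\theta_jB/2^{j+1}$ for $j\neq *$, \quad $\alpha_*=\min\{c_*,s/8\}$, \quad $a=3B+t-1-\sum_{j\in\mathcal J}c_j$
\STATE $y\leftarrow\big(ay+\sum_{j\in\mathcal J}\alpha_jw_j+z_t\big)\big/\big(a+\sum_{j\in\mathcal J}\alpha_j+1\big)$
\IF{$\alpha_*=c_*$}
\STATE \emph{Refresh:} $h\leftarrow\nabla F_m(y)$ and $v=h$
\ELSE
\STATE Compute $\hat\delta$ and $\hat D$ for the pair $(w_*,y)$
\IF{$\|\hat\delta\|^2>\mu s^2\hat D/320$}
\STATE \emph{Alarm:} $v=h+\hat\delta$ and $s\leftarrow2s$
\ELSE
\STATE With probability $s/T$ set $v=h+(T/s)\hat\delta$ (\emph{sampled}); otherwise set $v=h$ (\emph{silent})
\ENDIF
\ENDIF
\STATE For each $j\in\mathcal J$: $c_j\leftarrow c_j-\alpha_j$; if now $c_j=0$, set $w_j\leftarrow y$ and restore $c_j$ to its initial value
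\end{algorithmic}
\textbf{Output:} $y_{m,t}=y$ and $v_{m,t}=v$
\end{algorithm}

\begin{lemma}\label{lem:local}
Conditionally on the history before round $t$, the vector $v_{m,t}$ has mean $\nabla F_m(y_{m,t})$ and
\[
\E\|v_{m,t}-\nabla F_m(y_{m,t})\|^2\le\frac{M}{5\eta}\,\alpha_*D_{F_m}(w_*,y_{m,t}),
\]
where $\alpha_*$ and $w_*$ are the values used in line 2. Let $N_m$ be one plus the number of non-silent rounds of worker $m$ in an epoch. Then $\E N_m\le309\sqrt{1+L_m/\mu}$.
\end{lemma}

\subsection{Communication Algorithm}

A \emph{block of level $j$} is a set $\{(i-1)2^j+1,\dots,i2^j\}\subseteq[T]$. Two blocks $(I,I')$ of level $j$ are \emph{siblings} if they are the left and right halves of a block of level $j+1$. Write
\[
v_t=\frac1M\sum_mv_{m,t},\qquad V_{m,I}=\sum_{t\in I}v_{m,t},\qquad V_I=\sum_{t\in I}v_t .
\]
Choose sketch sizes $r_0,\dots,r_{J-1}\in[d]$ with $r_{J-1}=d$. A block $I$ of level $j<J$ gets its own shared matrix $\Xi_I\in\mathbb{R}^{r_j\times d}$. If $r_j<d$, its entries are independent $N(0,1/r_j)$ variables. If $r_j=d$, it is the identity. Sending a sketch for every block costs
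\[
W=\sum_{j=0}^{J-1}\frac{T}{2^j}\,r_j
\]
numbers. A worker that is nearly always silent does better by sending its vectors in full. The next procedure chooses between the two options online.

\begin{algorithm}[ht]
\caption{\textbf{TC:} Tree Communication at the end of round $t$}
\begin{algorithmic}[1]
\STATE Draw $\Xi_I$ for every block $I$ of level less than $J$ that ends at $t$
\STATE Call a worker \emph{direct} if it has so far sent fewer than $W$ numbers in this epoch
\STATE Each direct worker that is not silent sends $v_{m,t}$ and a flag saying whether it refreshed
\STATE Each worker that is not direct sends $\Xi_IV_{m,I}$ for the blocks of line 1
\STATE The server computes $\Xi_IV_{m,I}$ itself for the direct workers
\end{algorithmic}
\textbf{Output:} $\widehat V_I=\Xi_I^\top\big(\frac1M\sum_m\Xi_IV_{m,I}\big)$ for the blocks of line 1
\end{algorithm}

\begin{lemma}\label{lem:comm}
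Suppose that each worker uploads $\nabla F_m(x_0)$ at the start of the epoch. Then the server can carry out TC, and it obtains $\widehat V_I=\Xi_I^\top\Xi_IV_I$ whichever workers are direct. Including that first upload, worker $m$ sends at most $3\min\{(d+1)N_m,W\}$ numbers in the epoch.
\end{lemma}

\subsection{Main Algorithm}

The rounds $1,\dots,t-1$ are the disjoint union of the left siblings $I$ whose right sibling $I'$ contains $t$. The server builds its point from the sketches of these blocks and from one optimistic term:
\begin{equation}\label{eq:z}
z_t=x_0-2\eta\,\widehat V_{\{t-1\}}-\sum_{j=0}^{J-1}\eta_j\sum_{\substack{(I,I')\text{ siblings of level }j\\ t\in I'}}\widehat V_I .
\end{equation}
Here $\widehat V_{\{0\}}=\nabla F(x_0)$, and each inner sum has at most one term. The step sizes $\eta_j$ decrease slightly with the level. This decrease produces the negative terms that pay for the variance of the sketches.

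\begin{algorithm}[ht]
\caption{\textbf{TS-SVRG:} Tree-Sketched SVRG}
\textbf{Input:} $\bar x_0$, $\lambda$, number of epochs $K$, epoch length $T$, weights $\theta_j$, sketch sizes $r_j$
\begin{algorithmic}[1]
\FOR{$k=1$ \textbf{to} $K$}
\STATE The server broadcasts $x_0=\bar x_{k-1}$
\STATE \textbf{In parallel:} each worker resets its state by \eqref{eq:init} and uploads $\nabla F_m(x_0)$
\FOR{$t=1$ \textbf{to} $T$}
\STATE The server broadcasts $z_t$ from \eqref{eq:z}
\STATE \textbf{In parallel:} each worker runs \textbf{LS}
\STATE The workers and the server run \textbf{TC}
\ENDFOR
\STATE $\bar x_k=\big(3Bx_0+\sum_{t=1}^Tz_t\big)/(3B+T)$
\ENDFOR
\end{algorithmic}
\textbf{Output:} $\bar x_K$
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that $T=2^J\ge16\sqrt\kappa$ and
\begin{equation}\label{eq:sizes}
r_j\ge\min\big\{d,\ 1024\,\deff(\beta_j)/\theta_j^2\big\}\qquad(0\le j<J).
\end{equation}
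Then TS-SVRG satisfies
\[
\E[F(\bar x_k)-F^*]\le\frac5{11}\,\E[F(\bar x_{k-1})-F^*].
\]
In each epoch, the expected count of numbers sent by worker $m$ is at most
\[
3\min\Big\{309\,(d+1)\sqrt{1+\frac{L_m}{M\lambda}},\ \ W\Big\},
\]
and the bound $3W$ holds surely. A worker that subsamples computes $O(\sqrt{1+L_m/(M\lambda)})$ full local gradients per epoch in expectation. Otherwise it evaluates only $b_m$ atomic functions and their gradients at two points per round.
\end{theorem}

\begin{proof}[Proof Sketch]
Fix an epoch and condition on $x_0$. Put $g_t=\frac1M\sum_m\nabla F_m(y_{m,t})$, $g_0=v_0=\nabla F(x_0)$ and $G_I=\sum_{t\in I}g_t$. Define
\begin{gather*}
Q_0=\sum_{t=1}^T\|g_t-g_{t-1}\|_{\bL^{-1}}^2,\qquad
Q_j=\sum_{(I,I')\text{ siblings of level }j}\|G_{I'}-G_I\|_{\bL^{-1}}^2\quad(1\le j<J),\\
Q_*=\frac1M\sum_{m=1}^M\sum_{t=1}^T\alpha_*D_{F_m}(w_*,y_{m,t}),\qquad
\mathcal N=\sum_{t=1}^T\E\|v_t-g_t\|^2 .
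\end{gather*}
In $Q_*$, the values $\alpha_*,w_*$ are those used by worker $m$ in line 2 of LS in round $t$. The anchors give a negative term for each time scale.

\begin{lemma}\label{lem:avg}
On every sample path,
\[
(3B+T)(F(\bar x_k)-F^*)\le3B(F(x_0)-F^*)+\sum_{t=1}^T\ip{g_t}{z_t-x^*}-\frac B2Q_0-\sum_{j=1}^{J-1}\frac{\theta_jB}{8\cdot4^j}Q_j-Q_* .
\]
\end{lemma}

The error caused by the sketches is bounded by the same quantities.

\begin{lemma}\label{lem:regret}
Under \eqref{eq:sizes},
\[
\E\sum_{t=1}^T\ip{g_t}{z_t-x^*}\le\frac{\|x_0-x^*\|^2}{2\eta}+2\eta\sigma_1\E Q_0+\frac\eta{32}\sum_{j=0}^{J-1}\theta_j\beta_j\E Q_j+5\eta\mathcal N .
\]
\end{lemma}

With the parameters \eqref{eq:params}, the negative terms of Lemma~\ref{lem:avg} absorb the last three terms of Lemma~\ref{lem:regret}. The cost bounds follow from Lemmas~\ref{lem:local} and~\ref{lem:comm}. Appendix~\ref{app:rates} gives the details.
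\end{proof}

\begin{corollary}\label{cor:main}
Let $T$ be the power of two in $[16\sqrt\kappa,32\sqrt\kappa)$. For $0<\epsilon<F(\bar x_0)-F^*$, let $K=\lceil\log_2((F(\bar x_0)-F^*)/\epsilon)\rceil$. Under \eqref{eq:sizes}, TS-SVRG reaches $\E[F(\bar x_K)-F^*]\le\epsilon$ in $O(K\sqrt\kappa)$ rounds, and worker $m$ sends
\[
O\Big(K\min\big\{d\sqrt{1+L_m/(M\lambda)},\ W\big\}\Big)
\]
numbers in expectation. The weights and sketch sizes can be chosen so that:
\begin{enumerate}
\item[(a)] $W=O(\Gamma\log^2(2\kappa))$, for every spectrum;
\item[(b)] $W=O(\widehat\Gamma\log^3(2\kappa))$, using only $T$, $d$ and a number $\widehat\Gamma\ge\Gamma$;
\item[(c)] $W=O_p(d+\sqrt\kappa)$, if $\sigma_i\le\lambda+\sigma_1i^{-p}$ for all $i$ and some $p>2$.
\end{enumerate}
\end{corollary}

Summing the first term of the minimum over the workers gives
\[
O\Big(Kd\Big(M+\sum_m\sqrt{L_m/(M\lambda)}\Big)\Big)\le O\Big(Kd\big(M+\sqrt{M\bar L/\lambda}\big)\Big)\le O\big(Kd(M+\bar L/\lambda)\big).
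\]
The first and last expressions are the upload costs of \cite{wz} and \cite{asd}. The second term of the minimum survives even without any assumption on the individual workers.

\begin{corollary}\label{cor:global}
Let the $F_m$ be arbitrary differentiable functions whose average $F$ is $\lambda$-strongly convex. Let $\bL$ be any smoothness matrix of $F$, and define $\kappa$, $\Gamma$ and $\deff$ from it. Start each epoch with $s=T$ instead of $s=1$. Then, for $T$ and $r_j$ as in Theorem~\ref{thm:main}, the contraction by $5/11$ and the cost bound $3W$ still hold, as do the bounds (a)--(c) on $W$.
\end{corollary}

\section{A Worked Example}\label{sec:example}

We compare guarantees on one family and report no numerical experiments. Let $M\le d$, and let every worker have the smoothness matrix $\bL$ with eigenvalues $\sigma_i=\lambda\max\{1,d^2i^{-3}\}$. Suppose that the diagonal of $\bL$ is constant and that the eigenvectors are unknown. Regularized logistic regression with suitable features gives non-quadratic instances. Here $\kappa=\bar L/\lambda=d^2$ and $\tr\bL/\lambda=\Theta(d^2)$. The table shows the numbers sent per worker, on average, for each halving of the error, without constants.

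\begin{center}
\begin{tabular}{lll}
\toprule
Method & Guarantee & On this family\\
\midrule
ASD-SVRG \cite{asd} & $d(1+\bar L/(M\lambda))$ & $d^3/M\ge d^2$\\
CORE, general objectives \cite{core} & $\tr\bL/\lambda$ & $d^2$\\
Generalized SSNM \cite{wz} & $d\big(1+\frac1M\sum_m\sqrt{L_m/(M\lambda)}\big)$ & $d^2/\sqrt M\ge d^{3/2}$\\
Accelerated coordinate descent \cite{acd} & $\sum_i\sqrt{\bL_{ii}/\lambda}$ & $d^{3/2}$\\
TS-SVRG, Corollary~\ref{cor:main}(c) & $d+\sqrt\kappa$ & $d$\\
\bottomrule
\end{tabular}
\end{center}

Even for quadratic members of the family, uploading the gradients used by \cite{liu} gives the bound $\widetilde O(d^{7/5})$. For TS-SVRG, the whole inner loop costs only a constant multiple of the one gradient that opens the epoch.

\section{Conclusion}

Adaptive sampling decides which workers communicate, and a tree of sketches decides how much they send. Together they bound the uplink cost of each worker by the smaller of a local Lipschitz bound and a spectral bound, in $O(\sqrt\kappa)$ rounds per halving.

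Some limitations remain. We do not prove a matching lower bound, and we count real numbers rather than bits. The constants are large and not optimized. The method needs $\lambda$ and upper bounds on $\kappa$ and $\Gamma$, and Corollary~\ref{cor:main}(a) uses bounds on the values $\deff(\beta_j)$. Subsampling needs an upper bound on $l_m$. Dense Gaussian sketches add $O(dW)$ arithmetic operations per worker and epoch.

\appendix

\section{Proof of Lemma \ref{lem:sub}}

For exact computation the claim follows from \eqref{eq:three}. For subsampling we use two standard tail bounds.
\begin{itemize}
\item (Chernoff.) Let $X$ be a sum of independent $[0,1]$-valued variables. If $\E X\le\gamma$, then $\Pr(X>2\gamma)\le e^{-\gamma/3}$. If $\E X=\gamma$, then $\Pr(X<\gamma/2)\le e^{-\gamma/8}$.
\item (Bernstein's inequality for vectors \cite{pinelis}.) Let $Y_i$ be independent centered Euclidean vectors with $\|Y_i\|\le c$ and $\sum_i\E\|Y_i\|^2\le v$. Then $\Pr(\|\sum_iY_i\|\ge x)\le2\exp(-x^2/(2v+2cx/3))$.
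\end{itemize}

Write $l=l_m$, $b=b_m$ and $\gamma=16\ln(2T)$, so that $4\gamma l/b\le\mu$ by \eqref{eq:batch}. Let $\delta_i=\nabla f_i(y)-\nabla f_i(w)$ and $D_i=D_{f_i}(w,y)$. By \eqref{eq:three}, $\|\delta_i\|^2\le2lD_i$. The symbol $\sum'$ denotes a sum over the $b$ draws. Suppose that coefficients $q_i\in[0,1]$ are such that $q_i\delta_i\ne0$ for at most $2\gamma$ draws. Then Cauchy--Schwarz gives
\begin{equation}\label{eq:few}
\Big\|\frac1b{\sum}'q_i\delta_i\Big\|^2\le\frac{2\gamma}{b^2}{\sum}'2lD_i=\frac{4\gamma l}{b}\hat D\le\mu\hat D .
\end{equation}

\emph{Case 1: at most a fraction $\gamma/b$ of the indices have $D_i>0$.} With probability at least $1-e^{-\gamma/3}\ge1-T^{-2}$, at most $2\gamma$ draws have $\delta_i\neq0$. Then \eqref{eq:few} gives $\|\hat\delta\|^2\le\mu\hat D$.

\emph{Case 2: the fraction is larger.} By continuity there is $\zeta>0$ such that $X_i=\min\{1,D_i/\zeta\}$ has average $\gamma/b$ over $S_m$. Let $\omega_i=1$ if $D_i\le\zeta$, and $\omega_i=\zeta/D_i$ otherwise. Thus $\omega_iD_i=\zeta X_i$.

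Put $\phi=\frac1n\sum_{i\in S_m}\omega_if_i$. Both $\phi$ and $F_m-\phi$ are convex, so $L_m\bI$ is a smoothness matrix of $\phi$. With $\delta^\omega=\nabla\phi(y)-\nabla\phi(w)$, we get
\[
D^\omega:=D_\phi(w,y)=\zeta\gamma/b,\qquad\|\delta^\omega\|^2\le2L_mD^\omega .
\]
The vectors $Y_i=\omega_i\delta_i/\sqrt{2l\zeta}$ satisfy $\|Y_i\|^2\le\omega_iX_i\le X_i\le1$. Apply Bernstein's inequality to their centered versions with $c=2$ and $v=x=\gamma$, and apply both Chernoff bounds to $\sum'X_i$. Outside an event of probability at most
$2e^{-0.3\gamma}+e^{-\gamma/3}+e^{-\gamma/8}\le4e^{-\gamma/8}=T^{-2}$, we have
\[
\frac\gamma2\le{\sum}'X_i\le2\gamma,\qquad
\Big\|\frac1b{\sum}'\omega_i\delta_i-\delta^\omega\Big\|^2\le\frac{2l\zeta\gamma^2}{b^2}=\frac{2\gamma l}{b}D^\omega .
\]
Then $\hat D\ge\frac\zeta b\sum'X_i\ge D^\omega/2$, so the last expression is at most $\mu\hat D$. A draw with $\omega_i<1$ has $X_i=1$. There are therefore at most $2\gamma$ such draws, and \eqref{eq:few} applies with $q_i=1-\omega_i$. The triangle inequality now gives
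$\|\hat\delta\|\le2\sqrt{L_m\hat D}+2\sqrt{\mu\hat D}$. Squaring proves the claim. \qed

\section{Proof of Lemma \ref{lem:local}}

The rate $s$ is a power of two, and it doubles only when $s/8<c_*\le T/8$. Hence $s\le T$ throughout. At the start of each round $h=\nabla F_m(w_*)$. The point $y_{m,t}$, and whether the round is a refresh, are determined by the history.

\emph{Mean and variance.} In a refresh round $v_{m,t}$ is the exact gradient. In any other round $\alpha_*=s/8$. Put $\delta=\nabla F_m(y_{m,t})-h$ and $D=D_{F_m}(w_*,y_{m,t})$, so that $\E\hat\delta=\delta$ and $\E\hat D=D$.

Given the subsample, $v_{m,t}$ has mean $h+\hat\delta$ whether or not there is an alarm. This proves unbiasedness. Given the subsample, its variance is zero after an alarm, and otherwise it is at most $(T/s)\|\hat\delta\|^2\le\mu Ts\hat D/320$. The variance of $\hat\delta$ is zero for exact computation. For subsampling it is at most $2l_mD/b_m\le\mu D/32\le\mu TsD/320$, because $T\ge16$. The total variance is thus at most
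\[
\frac{\mu Ts}{160}D=\frac{\mu T}{20}\,\alpha_*D=\frac M{5\eta}\,\alpha_*D .
\]

\emph{Non-silent rounds.} Let $\bar s$ be the final value of $s$. Apply Lemma~\ref{lem:sub} conditionally in each round. With probability at least $1-1/T$, its inequality holds in every test of the epoch. On this event an alarm forces $\hat D>0$ and $s^2<2560(1+L_m/\mu)$, so $\bar s\le102\sqrt{1+L_m/\mu}$. Since $\bar s\le T$ always,
\[
\E\bar s\le103\sqrt{1+L_m/\mu}.
\]
The number of alarms is $\log_2\bar s\le\bar s-1$. Each refresh ends a period in which mass $B$ was drawn from $w_*$. The total mass drawn is at most $T\bar s/8=B\bar s$, so there are at most $\bar s$ refreshes. In each round the conditional probability of being sampled is at most $s/T$, so the expected number of sampled rounds is at most $\E\bar s$. Altogether $\E N_m\le3\E\bar s$. \qed

\section{Proof of Lemma \ref{lem:comm}}

A worker that is direct in round $t$ was direct in all earlier rounds. The server knows its current $h$ from the first upload and the refresh flags, and $v_{m,t}=h$ in a silent round. The server therefore knows $v_{m,1},\dots,v_{m,t}$ and can execute line 5 of TC. Linearity gives $\widehat V_I=\Xi_I^\top\Xi_IV_I$.

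Since $r_{J-1}=d$, we have $W\ge2d$. The first upload and the direct messages together contain at most $(d+1)N_m$ numbers. They also contain at most $W+d$ numbers, by the definition of a direct worker. This proves the bound for a worker that stays direct. If a worker stops being direct, then $(d+1)N_m\ge W$. Its sketches contain at most $W$ further numbers, so its total is at most $2W+d\le3W$. \qed

\section{Convergence Rates}\label{app:rates}

We fix an epoch and condition on $x_0$. All random vectors below have finite second moments. Indeed, the gradients are Lipschitz, the factors $T/s$ are bounded, and there are finitely many Gaussian matrices.

\subsection{Proof of Lemma \ref{lem:avg}}

Fix a worker $m$, and set $y_{m,0}=x_0$. After round $t$, place mass $c_j$ at $w_j$ for each $j\in\mathcal J$, and place mass $3B+t-\sum_jc_j$ at $y_{m,t}$. Since $\sum_jc_j\le2B$, this last mass is at least $B$. It is the number $a$ used in round $t+1$. Let $\Phi_{m,t}$ be the mass-weighted sum of the values of $F_m$ at these points. Initially $\Phi_{m,0}=3BF_m(x_0)$.

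Round $t$ takes mass $a$ from $y_{m,t-1}$, mass $\alpha_j$ from each $w_j$, and a new unit mass at $z_t$. It puts all of this mass at its barycenter $y_{m,t}$. Restoring an empty anchor only relabels mass located at $y_{m,t}$. By induction, the mass-weighted sum of the points after round $t$ is $3Bx_0+\sum_{i\le t}z_i$. Thus the final barycenter is $\bar x_k$ for every worker, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
(3B+T)F_m(\bar x_k)\le\Phi_{m,T}.
\end{equation}

Write $y=y_{m,t}$. Apply the identity $F_m(w)=F_m(y)+\ip{\nabla F_m(y)}{w-y}+D_{F_m}(w,y)$ to $w=y_{m,t-1}$, $w=w_j$ and $w=x^*$, with weights $a$, $\alpha_j$ and $1$. By line 2 of LS, the weighted sum of the vectors $w-y$ is $x^*-z_t$. Using $D_{F_m}(x^*,y)\ge0$ and $a\ge B$, we obtain
\begin{equation}\label{eq:step}
\Phi_{m,t}-\Phi_{m,t-1}\le F_m(x^*)+\ip{\nabla F_m(y)}{z_t-x^*}-BD_{F_m}(y_{m,t-1},y)-\sum_{j\in\mathcal J}\alpha_jD_{F_m}(w_j,y).
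\end{equation}
Sum \eqref{eq:step} over $t$, average over $m$, and use \eqref{eq:jensen}. It remains to bound the subtracted terms from below.

By \eqref{eq:coco}, the terms with coefficient $B$ total at least $\frac B2Q_0$. The terms with $j=*$ total $Q_*$. Those with $j=0$ are nonnegative, and we discard them.

Now let $1\le j<J$. Anchor $j$ is emptied exactly every $2^{j+1}$ rounds. So for siblings $(I,I')$ of level $j$, each worker uses a single point $w_{m,j}$ throughout $I\cup I'$. Put $\bar h=\frac1M\sum_m\nabla F_m(w_{m,j})$. As $|I|=|I'|$,
\[
G_{I'}-G_I=\sum_{t\in I'}(g_t-\bar h)-\sum_{t\in I}(g_t-\bar h).
\]
By \eqref{eq:coco} and Cauchy--Schwarz, the terms of anchor $j$ on $I\cup I'$ total at least
\[
\frac{\alpha_j}2\sum_{t\in I\cup I'}\|g_t-\bar h\|_{\bL^{-1}}^2\ge\frac{\alpha_j}{2^{j+2}}\|G_{I'}-G_I\|_{\bL^{-1}}^2=\frac{\theta_jB}{8\cdot4^j}\|G_{I'}-G_I\|_{\bL^{-1}}^2 .
\]
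Summing over siblings and levels completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:regret}}

Let $\xi_t=v_t-g_t$, with $\xi_0=0$. By Lemma~\ref{lem:local} these are martingale differences. Define $\tilde z_t$ by \eqref{eq:z} with every $\widehat V_I$ replaced by $V_I$, where $V_{\{0\}}=v_0$. It is determined before round $t$, so
\begin{equation}\label{eq:split}
\E\sum_t\ip{g_t}{z_t-x^*}=\E\sum_t\ip{v_t}{\tilde z_t-x^*}+\E\sum_t\ip{g_t}{z_t-\tilde z_t}.
\end{equation}
For $0\le j\le J$, let $U_j$ be the sum of $\|V_I\|^2$ over the blocks of level $j$.

\paragraph{Step 1: the sequence without sketches.}
The sum of $\ip{V_I}{V_{I'}}$ over the siblings of level $j$ equals $\frac12(U_{j+1}-U_j)$. Hence
\[
\sum_t\ip{v_t}{\tilde z_t-x^*}=\ip{V_{[T]}}{x_0-x^*}-2\eta\sum_t\ip{v_t}{v_{t-1}}-\sum_{j=0}^{J-1}\frac{\eta_j}2(U_{j+1}-U_j).
\]
We have $\eta_0=2\eta-\eta\theta_0$, $\eta_{j-1}-\eta_j=\eta\theta_j$ and $\eta_{J-1}=\eta$. Summation by parts gives
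\[
-\sum_{j=0}^{J-1}\frac{\eta_j}2(U_{j+1}-U_j)=\eta U_0-\frac\eta2\sum_{j=0}^{J-1}\theta_jU_j-\frac\eta2\|V_{[T]}\|^2 .
\]
Moreover,
\[
-2\ip{v_t}{v_{t-1}}\le\|v_t-v_{t-1}\|^2-\|v_t\|^2,\qquad
\ip{V_{[T]}}{x_0-x^*}-\frac\eta2\|V_{[T]}\|^2\le\frac{\|x_0-x^*\|^2}{2\eta}.
\]
Orthogonality of the $\xi_t$ and the inequality $\|u\|^2\le\sigma_1\|u\|^2_{\bL^{-1}}$ give
\[
\E\sum_t\|v_t-v_{t-1}\|^2\le2\E\sum_t\|g_t-g_{t-1}\|^2+2\E\sum_t\|\xi_t-\xi_{t-1}\|^2\le2\sigma_1\E Q_0+4\mathcal N .
\]
Combining these facts,
\begin{equation}\label{eq:exact}
\E\sum_t\ip{v_t}{\tilde z_t-x^*}\le\frac{\|x_0-x^*\|^2}{2\eta}+2\eta\sigma_1\E Q_0+4\eta\mathcal N-\frac\eta2\sum_{j=0}^{J-1}\theta_j\E U_j .
\end{equation}

\paragraph{Step 2: the error of one sketch.}
Let $I$ have level $j$, and put $e_I=\widehat V_I-V_I$. Both $V_I$ and $G_I$ are determined before $\Xi_I$ is drawn. Condition on the history up to that moment. If $r_j=d$, then $e_I=0$. Otherwise the fourth moments of a Gaussian vector show that
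\[
\E e_I=0,\qquad \E\,e_Ie_I^\top=\frac{\|V_I\|^2\bI+V_IV_I^\top}{r_j}\preceq\frac{2\|V_I\|^2}{r_j}\bI .
\]
Let $\bA_j=\bI+\beta_j\bL^{-1}$, so that $\tr\bA_j^{-1}=\deff(\beta_j)$. Taking full expectations and using \eqref{eq:sizes}, we get in both cases
\begin{equation}\label{eq:one}
\E\ip{G_I}{e_I}=0,\qquad\E\|e_I\|_{\bA_j^{-1}}^2\le\frac{\theta_j^2}{512}\,\E\|V_I\|^2 .
\end{equation}

\paragraph{Step 3: the sum of the errors.}
For $j\ge1$, let $\mathcal P_j$ be the set of sibling pairs of level $j$. Let $\mathcal P_0$ consist of all pairs $(\{t-1\},\{t\})$ with $2\le t\le T$. By \eqref{eq:z},
\[
\sum_t\ip{g_t}{z_t-\tilde z_t}=-\sum_{j=0}^{J-1}\sum_{(I,I')\in\mathcal P_j}\chi_I\ip{G_{I'}}{e_I}.
\]
The coefficients $\chi_I$ are deterministic. They equal $\eta_j$ for $j\ge1$, and either $2\eta$ or $2\eta+\eta_0$ for $j=0$. In particular $0\le\chi_I\le4\eta$.

The vector $G_{I'}$ depends on $e_I$, so these terms need not have mean zero. By \eqref{eq:one}, however, we may replace $G_{I'}$ by $\Delta_I=G_{I'}-G_I$ without changing the expectation. Young's inequality gives
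\begin{equation}\label{eq:young}
4|\ip{\Delta_I}{e_I}|\le\frac{\theta_j}{32}\Big(\|\Delta_I\|^2+\beta_j\|\Delta_I\|_{\bL^{-1}}^2\Big)+\frac{128}{\theta_j}\|e_I\|_{\bA_j^{-1}}^2 .
\end{equation}
We sum the three terms on the right over $\mathcal P_j$. Each block lies in at most two pairs, and $G_I=V_I-\sum_{t\in I}\xi_t$. Orthogonality of the $\xi_t$ therefore gives
\[
\E\sum_{\mathcal P_j}\|\Delta_I\|^2\le4\,\E\sum_{I\text{ of level }j}\|G_I\|^2\le8\E U_j+8\mathcal N .
\]
By definition, $\sum_{\mathcal P_j}\|\Delta_I\|_{\bL^{-1}}^2\le Q_j$. Each block is the first member of at most one pair, so by \eqref{eq:one} the last term of \eqref{eq:young} contributes at most $\frac{\theta_j}4\E U_j$. Since the $\theta_j$ sum to one,
\begin{equation}\label{eq:errors}
\E\sum_t\ip{g_t}{z_t-\tilde z_t}\le\frac\eta2\sum_{j=0}^{J-1}\theta_j\E U_j+\frac\eta4\mathcal N+\frac\eta{32}\sum_{j=0}^{J-1}\theta_j\beta_j\E Q_j .
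\end{equation}
Insert \eqref{eq:exact} and \eqref{eq:errors} into \eqref{eq:split}. The terms in $U_j$ cancel, and the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Given the history before a round, the vectors $v_{m,t}$ of different workers are independent. Lemma~\ref{lem:local} thus gives
\[
\mathcal N=\frac1{M^2}\sum_{m,t}\E\|v_{m,t}-\nabla F_m(y_{m,t})\|^2\le\frac{\E Q_*}{5\eta}.
\]
By \eqref{eq:params} and $T^2\ge256\kappa$,
\[
\frac{\eta\beta_j}{32}=\frac{B}{8\cdot4^j},\qquad 2\eta\sigma_1=\frac{8\kappa}T\le\frac B4 .
\]
Take expectations in Lemma~\ref{lem:avg} and apply Lemma~\ref{lem:regret}. The terms in $Q_j$ with $j\ge1$ cancel. The coefficient of $\E Q_0$ is at most $\frac B4+\frac B8-\frac B2<0$. Also $5\eta\mathcal N-\E Q_*\le0$. What remains is
\[
(3B+T)\,\E[F(\bar x_k)-F^*]\le3B(F(x_0)-F^*)+\frac{\|x_0-x^*\|^2}{2\eta}.
\]
By strong convexity, the last term is at most $(F(x_0)-F^*)/(\lambda\eta)=2B(F(x_0)-F^*)$. Since $3B+T=11B$, the contraction factor is $5/11$. Averaging over $x_0=\bar x_{k-1}$ proves the first claim.

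The communication bounds follow from Lemma~\ref{lem:comm} and the bound on $\E N_m$. A worker that subsamples computes a full local gradient only at the start of the epoch and in refresh rounds, hence at most $N_m$ times. \qed

\subsection{Proof of Corollary \ref{cor:main}}

The accuracy, the number of rounds and the cost in terms of $W$ follow from Theorem~\ref{thm:main}. It remains to bound $W$. Let $u_j=T/2^j$, so that $\beta_j=\lambda u_j^2/8$ and $\sum_ju_j\le2T$. Given numbers $d_j\ge\deff(\beta_j)$, take $r_j=\min\{d,\lceil1024d_j/\theta_j^2\rceil\}$. This choice satisfies \eqref{eq:sizes}. It has $r_{J-1}=d$, because $\beta_{J-1}=\lambda/2$ and $\deff(\lambda/2)\ge2d/3$. It gives
\begin{equation}\label{eq:W}
W\le2T+1024\sum_j\frac{u_jd_j}{\theta_j^2}.
\end{equation}
Note that $T\le32\sqrt\kappa\le32\Gamma$ and $J=O(\log(2\kappa))$.

(a) Take $\theta_j=1/J$ and $d_j=\deff(\beta_j)$, and put $q_i=\sqrt{8\sigma_i/\lambda}$. The $u_j$ are distinct powers of two, so
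\[
\sum_ju_jd_j\le\sum_i\sum_j\min\{u_j,q_i^2/u_j\}\le\sum_i4q_i\le12\,\Gamma .
\]
By \eqref{eq:W}, $W=O(J^2\Gamma)$.

(b) Since $\sigma/(\sigma+\beta)\le\frac12\sqrt{\sigma/\beta}$, we may take $d_j=\sqrt2\,\widehat\Gamma/u_j$. With $\theta_j=1/J$, \eqref{eq:W} gives $W=O(J^3\widehat\Gamma)$.

(c) The decay assumption gives
\[
\deff(\beta)\le\frac{d\lambda}\beta+\int_0^\infty\min\Big\{1,\frac{\sigma_1x^{-p}}{\beta}\Big\}\,dx\le\frac{d\lambda}\beta+2\Big(\frac{\sigma_1}\beta\Big)^{1/p}.
\]
As $8\kappa\le T^2$, we may define $d_j$ by
\[
u_jd_j=8d\,\pi_j^3+2T\,\tau_j^3,\qquad \pi_j=u_j^{-1/3},\quad\tau_j=(u_j/T)^{(1-2/p)/3}.
\]
Both $(\pi_j)$ and $(\tau_j)$ are geometric sequences bounded by one, with ratios different from one. Hence $Z=\sum_j(\pi_j+\tau_j)=O_p(1)$. With $\theta_j=(\pi_j+\tau_j)/Z$,
\[
\sum_j\frac{u_jd_j}{\theta_j^2}\le Z^2\sum_j(8d\,\pi_j+2T\tau_j)\le Z^3(8d+2T).
\]
By \eqref{eq:W}, $W=O_p(d+\sqrt\kappa)$. \qed

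\subsection{Proof of Corollary \ref{cor:global}}

With $s=T$ we have $\alpha_*=c_*=B$ in every round, so every round is a refresh. All workers then have the same masses, the same anchors and the same query point $y_t$. Consequently $v_t=g_t=\nabla F(y_t)$ and $\mathcal N=0$.

The proof of Lemma~\ref{lem:avg} applies to the single convex function $F$, with \eqref{eq:coco} obtained from \eqref{eq:three} for $\phi=F$ and $\bA=\bL$. The term $Q_*$ is a nonnegative combination of values of $D_F$ and can be dropped. The proofs of Lemmas~\ref{lem:comm} and~\ref{lem:regret} use no further property of the individual $F_m$. The proof of Theorem~\ref{thm:main} therefore gives the same contraction and the cost bound $3W$. The estimates of $W$ depend only on the spectrum of $\bL$. \qed

\end{document}
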